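# Near-Sharp Bounds for Localized Interventions under an Unidentified, Low-Information Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

When a treatment has many coordinates, their dependence carries a trace of hidden confounding. Existing methods turn that trace into causal bounds by first identifying a latent-variable model. We show that this step can be dropped for *nudges*, or additive shifts of the treatment. We assume that outcomes are bounded, that the $d$ treatments form a bounded-degree Markov field with bounded log-density curvature given the confounder, and that the confounder shares at most $L$ nats of Rényi information with them. For a nudge $\xi$ of bounded Euclidean length, all such latent models that exactly reproduce the treatment distribution then imply the same sharp bounds on the nudge effect, up to $O(L^{1/4}|\xi|_4)$. To that accuracy the bounds are an explicit functional of the observed distribution. We also determine the worst-case disagreement between models, up to constants, for every such nudge. For policies that follow an isotropic Gaussian nudge prior of bounded radius, the error is $O((L/d)^{1/4})$. Suppose further that, given the confounder, covariates only translate the treatment, and that the targeting features carry bounded information about the confounder. Then the entire confounding bias of every such policy has this order, which cannot be improved. These are population-level identification results.

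## 1 INTRODUCTION

A policy learned from observational data can be no more reliable than the assumption that every confounder was recorded. Marmarelis et al. (2024) proposed to learn policies for continuous, high-dimensional treatments by *nudging* the observed treatment, a form of shift intervention (Díaz Muñoz and van der Laan, 2012). They fix the marginal law of the nudges and assign nudges to units by optimal transport. Their analysis assumes ignorability, and they name hidden confounding as a needed extension.

High-dimensional treatments seem to offer a way forward. Wang and Blei (2019) argued that any factor model that fits the treatments can stand in for the hidden confounder. D'Amour (2019) exhibited two obstructions. First, the latent model need not be unique. Second, even a unique model says nothing about how the confounder is coupled to the outcome. The second obstruction can be met by reporting an interval of effects. The first makes that interval depend on which model the analyst happened to choose.

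We show that the first obstruction disappears for nudges of bounded length that are spread over many coordinates. Our setting is nonparametric. It requires bounded outcomes, sparse and smooth dependence among the treatments given the confounder, and a bound $L$ on the confounder's information (§2.1). We obtain three results (§4).

- Every such model that reproduces the treatment density gives nearly the same sharp interval, and this interval can be computed from observables (Theorem 1). The confounding need not be weak, and the interval need not be short.
- Under an additional exclusion restriction, a Gaussian nudge prior makes the confounding bias itself small, uniformly over policies whose features reveal little about the confounder (Theorem 2).
- Both error rates are optimal when the nudge length, the graph degree, and the information in the features are bounded (Theorem 3). For a unit nudge spread evenly over $d$ coordinates, asymptotic agreement of the models is guaranteed if and only if $L=o(d)$.

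**Example (wildfires).** In the example of Marmarelis et al. (2024), the treatment is the vegetation in $d$ pixels. Neighboring pixels interact, and an unrecorded land-management regime may affect every pixel as well as the risk of fire. With $K$ regimes we can take $L=\lceil\log K\rceil$. The number of regimes may therefore be nearly exponential in $d$, and we never need to recover them.

**Relation to multi-cause inference.** The closest work is that of Zheng et al. (2021), who derive effect bounds from a latent model for the treatments. They assume that the model is identified up to causal equivalence, and verify this for linear Gaussian factor models. Miao et al. (2023) combine a similar equivalence assumption with auxiliary variables or null treatments. Such assumptions are typically justified by rank conditions on linear factor models or finite mixtures (Anderson and Rubin, 1956; Allman et al., 2009; Saha et al., 2026). We prove an approximate causal equivalence, for nudges, in an infinite-dimensional class where the latent model is not identified. Theorem 2 has linear precursors, in which low-rank confounding has little influence on well-spread contrasts (Ćevid et al., 2020; Armstrong et al., 2022).

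**Relation to sensitivity analysis.** Sensitivity models for continuous treatments ask the analyst to specify how strongly the confounder affects the treatment (Marmarelis et al., 2023; Dalal and Tchetgen Tchetgen, 2025; Huang et al., 2026). That choice sets the width of the bounds. Here the strength is recovered from the treatment distribution. The input $L$ enters only a frequency cutoff and the remainder.

## 2 BOUNDING NUDGE EFFECTS

We first describe the interval implied by one latent model, and then construct an observable substitute for it.

### 2.1 Problem Setup

We observe an outcome $Y$, a treatment $T\in\mathbb R^d$, and covariates $X$. The confounder $H$ is hidden and takes values in a standard Borel space.

**Assumption 1** (Latent Ignorability)**.** The potential outcomes are $Y(t)=F(t,X,H,N)\in[0,1]$, where $F$ is measurable and $N$ is independent of $(T,X,H)$. We observe $Y=Y(T)$.

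Assumption 1 is in force throughout. Except when discussing policies, we condition on $X=x$ and omit it from the notation. With $\mu(t)\triangleq\mathbb E[Y\mid T=t]$, the true nudge effect and its nominal value under ignorability are
$$\theta(\xi)\triangleq\mathbb E[Y(T+\xi)-Y],\qquad \theta^0(\xi)\triangleq\mathbb E[\mu(T+\xi)-Y].$$
We always take $\xi\ne0$.

A *latent model* $\mathcal M$ consists of a law $P$ for $H$ and positive $C^2$ densities $f_h$ for $T$ given $H=h$. It *reproduces* the observed propensity $f$ if $f=\int f_h\,P(\mathrm dh)$.

Fix a graph on $\{1,\dots,d\}$, and write $j\sim k$ if $j$ and $k$ are equal or adjacent. Let $D$ bound the number of $k\sim j$ for every $j$, and let $L\ge1$ be an integer.

**Assumption 2** (Admissibility)**.** The latent model is *admissible*, meaning that it has the following properties.

(a) Sparse dependence. For every $h$, $\partial_j\partial_k\log f_h\equiv0$ unless $j\sim k$.

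(b) Bounded curvature. For every $h$ and $t$, $\|\nabla^2\log f_h(t)\|_{\rm op}\le1$.

(c) Limited information. The order-two Rényi information satisfies $\log\mathbb E[f_H(T)/f(T)]\le L$.

The case $D=1$ is the usual assumption of conditionally independent causes, and a nearest-neighbor pixel grid has $D=5$. The constant in (b) fixes the units of $T$. Log-concavity is not required.

If $H$ takes $K$ values, the expectation in (c) is at most $K$. If $T=BH+Z$ with independent standard Gaussian vectors $H$ and $Z$, it equals $\det(I+B^\top B)$. In that case $L$ grows only logarithmically with the strength of the loadings.

**Note on notation.** We write $|\cdot|_q$ for vector norms, $|\cdot|=|\cdot|_2$, and $\|\cdot\|_q$ for $L^q$ norms of random variables. The letter $C$ denotes a universal constant that may change between occurrences. Errors will be measured by the norm
$$|\xi|_{(L)}^2\triangleq\max\Big\{\sum_j\gamma_j\xi_j^2:\ \gamma\in[0,1]^d,\ \sum_j\gamma_j^2\le L\Big\}.\tag{1}$$
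Choosing $\gamma_j=\xi_j^2/|\xi|_4^2$ for the lower bound and using Cauchy–Schwarz for the upper bound gives
$$|\xi|_4\le|\xi|_{(L)}\le\min\{|\xi|,\ L^{1/4}|\xi|_4\}.\tag{2}$$
An evenly spread unit nudge has $|\xi|_{(L)}=(L/d)^{1/4}$ when $L\le d$.

### 2.2 Our Approach

Let $P_t$ be the law of $H$ given $T=t$. A unit nudged from $t$ to $t+\xi$ keeps a confounder drawn from $P_t$. The units observed at $t+\xi$ have confounders drawn from $P_{t+\xi}$. All of the bias comes from this mismatch, which we describe by
$$\Lambda_t\triangleq\frac{\mathrm dP_{t+\xi}}{\mathrm dP_t},\qquad A_t(c)\triangleq\int\min\{1,c\Lambda_t\}\,\mathrm dP_t,\qquad\beta_t(\alpha)\triangleq\inf_{c>0}\{1+c\alpha-A_t(c)\}.\tag{3}$$
With $S(y|t)\triangleq\mathbb P[Y>y\mid T=t]$, put
$$\begin{aligned}\theta^+_{\mathcal M}(\xi)&\triangleq\mathbb E\int_0^1\beta_T\big(S(y|T+\xi)\big)\,\mathrm dy-\mathbb EY,\\ \theta^-_{\mathcal M}(\xi)&\triangleq\mathbb E\int_0^1\Big[1-\beta_T\big(1-S(y|T+\xi)\big)\Big]\mathrm dy-\mathbb EY.\end{aligned}\tag{4}$$

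The next statement is an application of the Neyman–Pearson lemma. It is the nudge version of the coupling bounds discussed by D'Amour (2019) and Zheng et al. (2021).

**Proposition 1.** *Let $\mathcal M$ reproduce $f$. As the outcome mechanism ranges over those that, together with $\mathcal M$, reproduce the law of $(T,Y)$, the effect $\theta(\xi)$ ranges over exactly $[\theta^-_{\mathcal M}(\xi),\theta^+_{\mathcal M}(\xi)]$. This interval contains $\theta^0(\xi)$.*

The only unobserved ingredient is $A_t$, so it suffices to recover that function from $f$.

### 2.3 Reading the Confounding from the Propensity Ratio

Define the latent score, the observed score, and their difference by
$$s^h\triangleq\nabla\log f_h,\qquad s\triangleq\nabla\log f,\qquad\delta\triangleq s^H(T)-s(T).$$
Marmarelis et al. (2024) approximate the propensity ratio by a log-linear function of the nudge. The factor left out of that approximation is, up to the sign of its argument,
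$$K_t(v)\triangleq\frac{f(t+v)}{f(t)}\,e^{-v\cdot s(t)}.$$
This factor encodes the confounding. Let $\mathcal I$ be the family of independent sets of the graph, including the empty set. For $J\in\mathcal I$, let $\partial_J$ differentiate once in each coordinate of $J$. We show in §A.1 that
$$\partial_JK_t(0)=\mathbb E\Big[\prod_{j\in J}\delta_j\ \Big|\ T=t\Big].\tag{5}$$

Equation 5 does not cover moments with repeated or adjacent indices. We will see that these contribute little along a well-spread nudge. The polynomial
$$\Psi_t(\omega)\triangleq\sum_{J\in\mathcal I}\Big(\prod_{j\in J}\mathrm i\omega\xi_j\Big)\partial_JK_t(0)$$
then approximates the conditional characteristic function of $\xi\cdot\delta$. In turn, $\log\Lambda_t$ is close to $\xi\cdot\delta+n(t)$, where
$$n(t)\triangleq-\log K_t(\xi)-\int_0^1(1-u)\,\kappa(t+u\xi)\,\mathrm du,\qquad\kappa\triangleq\sum_{j\sim k}\xi_j\xi_ks_js_k.$$
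Sums over pairs are always over ordered pairs. Fourier inversion now suggests the following construction.

**Definition 1** (Observable Bounds)**.** Let $C_0$ be the universal constant of Lemma 1 below, and let $\Omega\triangleq(4\sqrt{C_0}\,D\,|\xi|_{(L)})^{-1}$. Set
$$\bar A_t(c)\triangleq\frac12+\frac1\pi\int_0^\Omega\operatorname{Im}\left[\frac{e^{\mathrm i\omega(\log c+n(t))}\,\Psi_t(\omega)}{1-\mathrm i\omega}\right]\frac{\mathrm d\omega}{\omega}.\tag{6}$$
Define $\bar\beta_t$ from $\bar A_t$ as in Equation 3, and clip it to $[0,1]$. Define $\bar\theta^\pm(\xi)$ from $\bar\beta_t$ as in Equation 4.

These quantities depend only on the observed law, the nudge, the graph, and the bounds $D$ and $L$.

## 3 NUDGE POLICIES

We now restore the covariates. A policy draws $\xi\sim\pi(\cdot|U)$ using independent randomness, where $U$ is a function of $X$. Following Marmarelis et al. (2024), we call a policy *feasible* if the marginal law of $\xi$ equals a given nudge prior $p$. We take $p=\mathcal N(0,r^2I/d)$, so that $r$ is the root-mean-square length of a nudge. Write
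$$V(\pi)\triangleq\mathbb E\,\theta(\xi,X),\qquad V^0(\pi)\triangleq\mathbb E\,\theta^0(\xi,X),\qquad\bar V(\pi)\triangleq\mathbb E\,\bar\theta^-(\xi,X).$$
The first is the true policy effect. The second is what a learner that assumes ignorability targets. Maximizing the third over feasible policies is again an optimal transport, with the observable cost $-\mathbb E[\bar\theta^-(\xi,X)\mid U]$ for each fixed $\xi$. Policy errors will be of size
$$\mathcal E\triangleq e^{5r^2}\,r\,(L/d)^{1/4}.$$

One of our results uses the following exclusion restriction.

**Assumption 3** (Shared Assignment)**.** We have $T=a(X)+R$ for some function $a$, where $R$ is independent of $X$ given $H$. The law of $(H,R)$ is an admissible latent model.

This restricts how covariates affect the treatment. The outcome may still contain arbitrary interactions among $T$, $X$, and $H$.

## 4 IDENTIFICATION PROPERTIES

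The argument rests on three lemmas. The first says that a confounder with limited information cannot leave much uncertainty in many coordinates of the score at once. Fourier inversion requires this at the level of exponential moments.

**Lemma 1** (Score Uncertainty)**.** *Let $Q\triangleq\sum_j\xi_j^2\delta_j^2$. There is a universal constant $C_0$ such that every admissible model satisfies*
$$\mathbb E\exp\Big(\frac{Q}{C_0D|\xi|_{(L)}^2}\Big)\le2.$$

The sum $\xi\cdot\delta$ can remain of order one while $Q$ vanishes, because its terms may be strongly correlated.

**Lemma 2** (Linearization)**.** *Every admissible model satisfies*
$$\mathbb E\big|\log\Lambda_T(H)-\xi\cdot\delta-n(T)\big|\le CD^{3/2}e^{2|\xi|^2}|\xi|_{(L)}.$$

**Lemma 3.** *For every $y\in\mathbb R^d$,*
$$\Big|\sum_{J\in\mathcal I}\prod_{j\in J}\mathrm iy_j-e^{\mathrm i\sum_jy_j}\Big|\le128D^2|y|^2e^{8D|y|^2}.$$

For $D=1$, Lemma 3 is the product approximation used by McLeish (1974). Its proof for general graphs uses the standard deletion recursion for independence polynomials (Scott and Sokal, 2005).

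**Theorem 1** (Observable Sharp Bounds)**.** *For every admissible model $\mathcal M$ that reproduces $f$, and every nudge $\xi$,*
$$\big|\theta^\pm_{\mathcal M}(\xi)-\bar\theta^\pm(\xi)\big|\le CD^2e^{2|\xi|^2}\,|\xi|_{(L)}.$$

The identified set is the union of the intervals of all such models. Theorem 1 locates its endpoints, and it shows that any single model nearly exhausts the set. The second conclusion does not require knowing the graph.

**Corollary 1.1** (Substitution)**.** *Let $\mathcal M$ and $\mathcal M'$ reproduce the same $f$ and be admissible with parameters $(D,L)$, possibly for different graphs and latent spaces. Then*
$$\big|\theta^\pm_{\mathcal M}(\xi)-\theta^\pm_{\mathcal M'}(\xi)\big|\le CD^2e^{2|\xi|^2}\,|\xi|_{(L)}.$$

**Corollary 1.2** (Reliable Policies)**.** *Suppose that the true model is admissible at every $x$, for the graph and parameters used in Definition 1. Then every feasible policy satisfies*
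$$V(\pi)\ge\bar V(\pi)-CD^2\mathcal E.$$
*If $\pi$ is also deterministic, then some outcome mechanism, combined with the true latent model, reproduces the observed law and has $V(\pi)\le\bar V(\pi)+CD^2\mathcal E$.*

For deterministic feasible policies, $\bar V$ is therefore the best guarantee that the data support, up to the stated error.

**Remark (the confounding need not vanish).** Let $H$ be a fair sign and $v=d^{-1/2}(1,\dots,1)$. Let $T\mid H\sim\mathcal N(Hv,I)$ and $Y(t)=\mathbf 1\{H=1\}$. The nudge $\xi=v$ has no effect, yet $\theta^0(v)$ is a positive constant independent of $d$. The sharp interval thus has constant width, and Theorem 1 finds its endpoints to within $O(d^{-1/4})$.

Equation 6 involves high-order derivatives of $f$. A simpler outer bound needs only the score, which nudge learners already estimate. Let
$$\Gamma_\xi\triangleq-\sum_{j\not\sim k}\xi_j\xi_k\,\mathbb E[s_j(T)s_k(T)].$$

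**Proposition 2.** *Under Assumption 2,*
$$|\theta(\xi)-\theta^0(\xi)|\le\tfrac12e^{3|\xi|^2/2}\big(\Gamma_\xi+CD^2|\xi|_{(L)}^2\big)^{1/2}.$$
*Further, let $\hat s$ be a fixed $C^1$ vector field whose components and first derivatives lie in $L^2(f)$. The pseudo-outcome $\hat\Gamma_\xi\triangleq\sum_{j\not\sim k}\xi_j\xi_k(\hat s_j\hat s_k+2\partial_j\hat s_k)(T)$ has second-order bias:*
$$\mathbb E\hat\Gamma_\xi-\Gamma_\xi=\sum_{j\not\sim k}\xi_j\xi_k\,\mathbb E[(\hat s_j-s_j)(\hat s_k-s_k)].$$

This is a Cauchy–Schwarz bias bound in the spirit of Chernozhukov et al. (2021), with an observable in place of the treatment-side sensitivity parameter. It uses the missing-information identity (Louis, 1982). The Gaussian form of that identity is the sparse-minus-low-rank decomposition of Chandrasekaran et al. (2012).

Next we show that the nudge prior can remove the bias on its own. Below, $I(U;H)$ is Shannon mutual information.

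**Theorem 2** (Deconfounding by the Prior)**.** *Under Assumption 3, every feasible policy satisfies*
$$|V(\pi)-V^0(\pi)|\le C\mathcal E\sqrt{D\,(1+I(U;H))}.$$
*Hence the true regret of any feasible policy, relative to the feasible class, exceeds its nominal regret by at most twice this amount.*

Policy effects need not shrink with $d$. For example, take independent $U=X\sim p$ and $T\sim\mathcal N(0,I)$, with $Y(t)=\mathbf 1\{X\cdot t>0\}$. The effect of the policy $\xi=X$ tends to $\Phi(r)-1/2$, where $\Phi$ is the standard normal distribution function.

The remark above shows that a bound on nudge length cannot replace the marginal constraint. Replacing $v$ by $X\sim p$ in that remark shows that Assumption 3 cannot simply be dropped.

**Theorem 3** (Optimality)**.** *Let $D=1$.*

*(i) For every $d$, $L$, and $\xi$, there is an observed law whose propensity is reproduced by two admissible models with*
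$$\theta^+_{\mathcal M}(\xi)-\theta^+_{\mathcal M'}(\xi)\ge\tfrac1{64}\min\{1,|\xi|_{(L)}\}.$$

*(ii) For $L\le d$ and $0<r\le1$, there are two systems with the same observed law that satisfy Assumptions 1–3 with $I(U;H)=0$ and have the following property. At every sample size, every learner that returns a feasible policy has expected regret at least $r(L/d)^{1/4}/72$ in one of them.*

For bounded $D$ and $|\xi|$, the largest possible disagreement between admissible models is therefore of order exactly $|\xi|_{(L)}$, for every nudge.

## 5 DISCUSSION

Two norms govern a localized intervention. Its Euclidean length controls how large the effect and the confounding bias can be. The norm $|\xi|_{(L)}$ controls how much confounding can escape measurement. The two norms agree for a nudge to a single treatment, so additional treatments give no protection there in the worst case. They separate for well-spread nudges, and a Gaussian prior forces a policy to use such nudges.

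**Limitations.** Assumption 2 is a substantive restriction on the true confounder, and the data cannot verify it. We have not optimized the dependence on $D$, on the nudge length, or on $I(U;H)$. Theorem 2 concerns policies that depend only on $U$ and meet the marginal constraint exactly. It does not assert that any particular finite-sample solver produces such a policy.

**Future work.** Corollary 1.1 requires an exact fit to the treatment density. Equation 6 resembles a deconvolution, so the sharp endpoints may be much harder to estimate than $\Gamma_\xi$. Their estimation rate and their stability under an approximate fit remain open.

## 6 CONCLUSION

With bounded outcomes, sparse and smooth treatment dependence, and a low-information confounder, the sharp bounds on a well-spread nudge of bounded length can be recovered without identifying the latent model. We gave an explicit formula with an error of optimal order. We also gave conditions under which the nudge prior alone makes the confounding bias vanish.

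## A PROOFS

We abbreviate $\epsilon=|\xi|_{(L)}$. Every integration by parts rests on one fact: if a $C^1$ function on $\mathbb R$ and its derivative are both integrable, then the derivative integrates to zero.

### A.1 Consequences of Bounded Curvature

By Assumption 2(b) and Taylor's theorem,
$$e^{v\cdot s^h(t)-|v|^2/2}\le\frac{f_h(t+v)}{f_h(t)}\le e^{v\cdot s^h(t)+|v|^2/2}.\tag{7}$$

Multiply the lower bound by $f_h(t)$ and integrate over $v$. This gives $f_h\le(2\pi)^{-d/2}e^{-|s^h|^2/2}$. Thus $f_h$ times any polynomial in $s^h$ is bounded uniformly in $(h,t)$, which justifies the differentiations under $\int P(\mathrm dh)$ below. In particular, $s(T)=\mathbb E[s^H(T)\mid T]$.

By Assumption 2(a), $s_j^h$ does not depend on $t_k$ when $k\not\sim j$. Hence, for $J\in\mathcal I$,
$$\partial_J\big[f_h(t+v)e^{-v\cdot s(t)}\big]_{v=0}=f_h(t)\prod_{j\in J}\big(s_j^h(t)-s_j(t)\big).$$
Integrating over $h$ and dividing by $f(t)$ proves Equation 5.

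Integrating the same lower bound over $t$ instead gives $\mathbb E[e^{v\cdot s^H(T)}\mid H]\le e^{|v|^2/2}$. Take $v=Ze_j/\sqrt2$ and average over a standard normal $Z$ to obtain
$$\mathbb E\big[e^{s_j^H(T)^2/4}\mid H\big]\le\sqrt2.\tag{8}$$

Finally, let $\eta_v(t)\triangleq f(t-v)/f(t)$, so that $\eta_v(T)=\mathbb E[f_H(T-v)/f_H(T)\mid T]$. Jensen's inequality and the upper bound in Equation 7 give, for $q\ge1$,
$$\|\eta_v(T)\|_q\le\Big\|\frac{f_H(T-v)}{f_H(T)}\Big\|_q\le e^{(q+1)|v|^2/2}.\tag{9}$$

### A.2 Proof of Proposition 1

Fix $t$ and $y$. Let $\phi(h)=\mathbb P[Y(t+\xi)>y\mid H=h]$ and $\alpha=S(y|t+\xi)$. Agreement with the observed law means that $\int\phi\,\mathrm dP_{t+\xi}=\alpha$ for almost every $t$. For every $c>0$,
$$\int\phi\,\mathrm dP_t=c\alpha+\int\phi\,(1-c\Lambda_t)\,\mathrm dP_t\le c\alpha+1-A_t(c).\tag{10}$$
Minimizing over $c$, and integrating over $y\in[0,1]$ and $t\sim f$, gives $\theta\le\theta^+_{\mathcal M}$. The same argument for $1-\phi$ gives $\theta\ge\theta^-_{\mathcal M}$.

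To attain the upper endpoint, let $W$ be the randomized probability-integral transform of $-\Lambda_t(H)$ under $P_{t+\xi}$. Define $Y(t+\xi)$ as the $W$-quantile of the observed outcome law at $t+\xi$. This mechanism is jointly measurable and reproduces the observed law.

When $0<\alpha<1$, the resulting $\phi$ equals one where $\Lambda_t<\lambda$ and zero where $\Lambda_t>\lambda$, for some $\lambda\in(0,\infty)$. Equation 10 is then an equality at $c=1/\lambda$. When $\alpha\in\{0,1\}$, we have $\int\phi\,\mathrm dP_t=\alpha=\beta_t(\alpha)$, because $\Lambda_t>0$.

Reversing the order of the coupling attains the lower endpoint, and mixtures of the two mechanisms attain the values in between. Drawing the outcome independently of $H$ gives $\theta^0$. $\square$

### A.3 Proof of Lemma 1

**One coordinate.** Let $g$ and $\tilde g$ be positive $C^2$ densities on $\mathbb R$ whose logarithms have second derivatives in $[-1,1]$. Put $w=\sqrt{g\tilde g}$ and $\lambda=\log(\tilde g/g)$. We claim that
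$$\int w\,e^{\alpha(\lambda')^2}\le e^{C\alpha^2}\qquad\text{for }0\le\alpha\le1/16.\tag{11}$$
The point is that the exponent is quadratic in $\alpha$.

Let $u$ and $\tilde u$ be the scores of $g$ and $\tilde g$, so that $\lambda'=\tilde u-u$. Equation 8 in dimension one and Cauchy–Schwarz give
$$\int w\,e^{(\lambda')^2/16}\le\int w\,e^{(u^2+\tilde u^2)/8}\le\sqrt2.$$
Define $\Delta\ge0$ by $\Delta^2=1-\int w$. Since $(\sqrt g-\sqrt{\tilde g})^2=4w\sinh^2(\lambda/4)\ge w\lambda^2/4$, we have $\int w\lambda^2\le8\Delta^2$. These bounds make $w\lambda\lambda'$ and its derivative integrable. Integration by parts and Cauchy–Schwarz yield
$$\int w(\lambda')^2=-\int w\lambda\Big(\lambda''+\frac{\tilde u^2-u^2}2\Big)\le C\Delta.$$
Comparing power series shows that $e^{\alpha z}\le1+\alpha z+(16\alpha)^2e^{z/16}$ for $z\ge0$. The left side of Equation 11 is therefore at most $1-\Delta^2+C\alpha\Delta+C\alpha^2$. Maximizing over $\Delta$ proves the claim.

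**Two copies of the confounder.** Draw $H'\sim P_T$, independently of $H$ given $T$. Let
$$\Sigma_j=\big(s_j^H(T)-s_j^{H'}(T)\big)^2,\qquad Q'=\sum_j\xi_j^2\Sigma_j.$$
Jensen's inequality gives $Q\le\mathbb E[Q'\mid H,T]$. It thus suffices to prove $\|Q'\|_{\psi_1}\le CD\epsilon^2$, where $\|W\|_{\psi_1}=\inf\{a>0:\mathbb Ee^{|W|/a}\le2\}$ is the usual Orlicz norm.

The triple $(H,H',T)$ has density $f_hf_{h'}/f$ with respect to $P\otimes P\otimes\mathrm dt$. Split this density into the factors $(f_hf_{h'})^{3/4}/f$ and $(f_hf_{h'})^{1/4}$. Cauchy–Schwarz gives $(\int f_h^{3/2}\mathrm dP)^2\le f\int f_h^2\,\mathrm dP$. The square of the first factor therefore integrates to at most $\mathbb E[f_H(T)/f(T)]\le e^L$. Hence every $G\ge0$ satisfies
$$\big(\mathbb E\,G(H,H',T)\big)^2\le e^L\iiint\sqrt{f_hf_{h'}}\;G^2\,\mathrm dt\,P(\mathrm dh)P(\mathrm dh').\tag{12}$$

**Large coordinates.** Let $B$ index the $\min\{L,d\}$ largest values of $|\xi_j|$. The indicator of $B$ is feasible in Equation 1, so $\sum_{j\in B}\xi_j^2\le\epsilon^2$. Equation 8 gives $\|\Sigma_j\|_{\psi_1}\le C$. The triangle inequality then gives $\|\sum_{j\in B}\xi_j^2\Sigma_j\|_{\psi_1}\le C\epsilon^2$.

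**Remaining coordinates.** Put $\gamma_j=L\xi_j^2/\epsilon^2$ for $j\notin B$, and $\gamma_j=0$ for $j\in B$. The choice of $B$ ensures $\gamma_j\le1$. We also have $|\gamma|^2\le L$. Otherwise $\sqrt L\gamma/|\gamma|$ would be feasible in Equation 1, with objective $\epsilon^2|\gamma|/\sqrt L>\epsilon^2$.

Greedy coloring partitions the complement of $B$ into at most $D$ independent sets. Fix one of them, $J$, and take $G=\exp(\sum_{j\in J}\gamma_j\Sigma_j/32)$.

Given the coordinates outside $J$, both $f_h$ and $f_{h'}$ are product densities over $J$. Their factors have scores $s_j^h$ and $s_j^{h'}$, and they satisfy the hypothesis of Equation 11. Apply that equation to each factor with $\alpha=\gamma_j/16$. The integral over the coordinates outside $J$ is a Hellinger affinity, which is at most one. Hence
$$\int\sqrt{f_hf_{h'}}\,G^2\,\mathrm dt\le e^{C|\gamma|^2}\le e^{CL}.$$
Equation 12 gives $\mathbb EG\le e^{CL}$. By Jensen's inequality,
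$$\mathbb E\exp\Big(\frac1{32\epsilon^2}\sum_{j\in J}\xi_j^2\Sigma_j\Big)=\mathbb E\,G^{1/L}\le e^C.$$
So $\|\sum_{j\in J}\xi_j^2\Sigma_j\|_{\psi_1}\le C\epsilon^2$. Adding the contributions of $B$ and of the color classes completes the proof. $\square$

### A.4 Proof of Lemma 2

Let $\rho(h,t)=\xi^\top\nabla^2\log f_h(t)\,\xi+\kappa(t)$. Taylor's formula and the definition of $n$ give the exact identity
$$\log\Lambda_T(H)-\xi\cdot\delta-n(T)=\int_0^1(1-u)\,\rho(H,T+u\xi)\,\mathrm du.\tag{13}$$
Write $M_{jk}=\partial_j\partial_kf_h/f_h=\partial_j\partial_k\log f_h+s_j^hs_k^h$. Evaluated at $(H,T)$,
$$\rho=\underbrace{\sum_{j\sim k}\xi_j\xi_kM_{jk}}_{\text{(A)}}-\underbrace{\sum_{j\sim k}\xi_j\xi_k\big(\delta_js_k^H+s_j\delta_k\big)}_{\text{(B)}}.$$

**Term (A).** Equation 8 gives $\mathbb EM_{jk}^2\le C$. If $j\not\sim j'$ and $j\not\sim k'$, then $M_{j'k'}$ does not depend on $t_j$. Integrating over $t_j$ first shows that
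$$\mathbb E[M_{jk}M_{j'k'}\mid H=h]=\int M_{j'k'}\,\partial_j(\partial_kf_h)\,\mathrm dt=0.$$
Each summand of (A) is therefore orthogonal to all but at most $2D^2$ summands. It follows that
$$\|\text{(A)}\|_2^2\le CD^2\sum_{j\sim k}\xi_j^2\xi_k^2\le CD^3|\xi|_4^4.$$

**Term (B).** Since $\sum_{j\sim k}|a_jb_k|\le D|a||b|$ for all vectors $a$ and $b$,
$$|\text{(B)}|\le D\sqrt Q\,\Big[\Big(\sum_j\xi_j^2(s_j^H)^2\Big)^{1/2}+\Big(\sum_j\xi_j^2s_j^2\Big)^{1/2}\Big].$$
The bracket has $L^4$ norm at most $C|\xi|$, by Equation 8 and the inequalities of Minkowski and Jensen. Lemma 1 gives $\|\sqrt Q\|_4\le C\sqrt D\epsilon$. Hence $\|\text{(B)}\|_2\le CD^{3/2}\epsilon|\xi|$.

Equation 2 implies $|\xi|_4^2\le\epsilon|\xi|$, so altogether $\|\rho(H,T)\|_2\le CD^{3/2}\epsilon|\xi|$. For $u\in[0,1]$, a change of variables and Equation 9 give
$$\mathbb E|\rho(H,T+u\xi)|=\mathbb E\Big[\frac{f_H(T-u\xi)}{f_H(T)}|\rho(H,T)|\Big]\le CD^{3/2}\epsilon\,|\xi|\,e^{3|\xi|^2/2}.$$
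Insert this in Equation 13 and use $|\xi|\le e^{|\xi|^2/2}$. $\square$

### A.5 Proof of Lemma 3

For a vertex set $W$, let $Z_W$ be the sum in the lemma restricted to independent sets $J\subseteq W$. Let $Z$ be the full sum.

**Small entries.** Suppose that every $|y_j|\le1/(8D)$, and put $m_j=\sum_{k\sim j}|y_k|\le1/8$. We show by induction on $|W|$ that $Z_W\ne0$ and that, for each $j\in W$,
$$Z_W/Z_{W\setminus\{j\}}=e^\zeta\quad\text{for some }\zeta\text{ with }|\zeta-\mathrm iy_j|\le5|y_j|m_j.$$
This implies $|\zeta|\le2|y_j|$. The induction starts from $Z_\emptyset=1$.

Separating the independent sets that contain $j$ gives
$$\frac{Z_W}{Z_{W\setminus\{j\}}}=1+\mathrm iy_jz,\qquad z=\frac{Z_{W\setminus\{k:\,k\sim j\}}}{Z_{W\setminus\{j\}}}.$$
Remove the neighbors of $j$ one at a time. The induction hypothesis gives $z=e^{\zeta'}$ with $|\zeta'|\le2m_j\le1/4$. Thus $|z|\le4/3$ and $|z-1|\le3m_j$. Since $|\log(1+a)-a|\le|a|^2$ for $|a|\le1/2$, the number $\zeta=\log(1+\mathrm iy_jz)$ satisfies
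$$|\zeta-\mathrm iy_j|\le3|y_j|m_j+2y_j^2\le5|y_j|m_j.$$
This closes the induction. Telescoping yields $Z_W=\exp(\mathrm i\sum_{j\in W}y_j+e_W)$ with $|e_W|\le5D|y|^2$. The lemma follows in this case.

**General entries.** Now suppose that $B=\{j:|y_j|>1/(8D)\}$ is nonempty. Group the independent sets by their intersection with $B$, and apply the previous case outside $B$. Since $|y_j|\le8Dy_j^2$ on $B$,
$$|Z|\le\prod_{j\in B}(1+|y_j|)\ \max_{W\cap B=\emptyset}|Z_W|\le e^{8D|y|^2}.$$
The error is thus at most $2e^{8D|y|^2}$. Finally, $2\le128D^2|y|^2$ because $B$ is nonempty. $\square$

### A.6 Proof of Theorem 1

Define
$$A^*_t(c)=\mathbb E\big[\min\{1,ce^{n(t)+\xi\cdot\delta}\}\mid T=t\big],\qquad\chi_t(\omega)=\mathbb E\big[e^{\mathrm i\omega\xi\cdot\delta}\mid T=t\big].$$
The map $u\mapsto\min\{1,ce^u\}$ is 1-Lipschitz for every $c$. Lemma 2 therefore gives
$$\mathbb E\sup_c|A_T(c)-A^*_T(c)|\le CD^{3/2}e^{2|\xi|^2}\epsilon.\tag{14}$$

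The inversion formula of Gil-Pelaez (1951) states that a continuously distributed variable $W$ satisfies
$$\mathbb P[W>0]=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\big[\mathbb Ee^{\mathrm i\omega W}\big]\frac{\mathrm d\omega}\omega.$$
If $E$ is an independent standard exponential variable, then $\min\{1,e^u\}=\mathbb P[u+E>0]$. Apply the formula to $W=\log c+n(t)+\xi\cdot\delta+E$, conditionally on $T=t$. It shows that $A^*_t(c)$ equals the right side of Equation 6 with $\chi_t$ in place of $\Psi_t$ and $\infty$ in place of $\Omega$. Since $|1-\mathrm i\omega|\ge\omega$ and $|\chi_t|\le1$,
$$\sup_c|A_t^*(c)-\bar A_t(c)|\le\frac1{\pi\Omega}+\frac1\pi\int_0^\Omega\frac{|\Psi_t(\omega)-\chi_t(\omega)|}{\omega^2}\,\mathrm d\omega.\tag{15}$$

Let $\nu=C_0D\epsilon^2$, so that $8D\Omega^2=1/(2\nu)$. Use Equation 5, and apply Lemma 3 with $y_j=\omega\xi_j\delta_j$. For $0\le\omega\le\Omega$,
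$$\mathbb E|\Psi_T(\omega)-\chi_T(\omega)|\le128D^2\omega^2\,\mathbb E\big[Qe^{Q/(2\nu)}\big]\le512D^2\omega^2\nu.$$
The last step uses $Q\le2\nu e^{Q/(2\nu)}$ and Lemma 1. The expectation of Equation 15 is thus at most $C(\Omega^{-1}+D^2\nu\Omega)\le CD^2\epsilon$.

Together with Equation 14, this gives
$$\mathbb E\sup_c|A_T(c)-\bar A_T(c)|\le CD^2e^{2|\xi|^2}\epsilon.$$
Taking an infimum over $c$ does not increase the uniform error. Neither does clipping, because $\beta_t\in[0,1]$. So $\sup_\alpha|\beta_t(\alpha)-\bar\beta_t(\alpha)|\le\sup_c|A_t(c)-\bar A_t(c)|$, and Equation 4 finishes the proof. $\square$

### A.7 Proof of Corollary 1.1

Both models are admissible for the union of their graphs, with parameters $(2D,L)$. Apply Theorem 1 to each model with that graph, and use the triangle inequality. $\square$

### A.8 Proof of Corollary 1.2

If $r^2/d>1/40$, then $\mathcal E>1/7$, and the claims hold trivially for a large enough $C$. Otherwise, for $0\le a\le10$,
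$$\mathbb Ee^{a|\xi|^2}=(1-2ar^2/d)^{-d/2}\le e^{2ar^2}.\tag{16}$$
We also have $\mathbb E|\xi|_4^4=3r^4/d$. Equation 2 and Hölder's inequality give $\mathbb E[e^{2|\xi|^2}|\xi|_{(L)}]\le C\mathcal E$.

Averaging Proposition 1 and Theorem 1 over $(X,\xi)$ proves the first claim. A deterministic policy uses a single nudge at each $x$. For the second claim, use at each $x$ the mechanism of §A.2 that attains the lower endpoint for that nudge. $\square$

### A.9 Proof of Proposition 2

Since outcomes lie in $[0,1]$, we have $|\theta-\theta^0|\le\mathbb E\,\mathrm{TV}(P_T,P_{T+\xi})$. The density of $P_t$ with respect to $P$ is $f_h(t)/f(t)$. Its derivative along $\xi$ equals that density times $\xi\cdot(s^h(t)-s(t))$. Integrating along the segment from $t$ to $t+\xi$ and changing variables gives
$$|\theta-\theta^0|\le\tfrac12\,\mathbb E\big[\bar\eta\,|\xi\cdot\delta|\big],\qquad\bar\eta\triangleq\int_0^1\eta_{u\xi}(T)\,\mathrm du.\tag{17}$$
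This step and Equation 9 use only part (b) of Assumption 2. By Equation 9, the right side is at most $\frac12e^{3|\xi|^2/2}\|\xi\cdot\delta\|_2$.

For $j\not\sim k$, we have $\mathbb E[s_j^Hs_k^H\mid H=h]=\int\partial_j\partial_kf_h=0$. Since $s=\mathbb E[s^H\mid T]$, it follows that $\mathbb E[\delta_j\delta_k]=-\mathbb E[s_js_k]$. Hence, by Lemma 1,
$$\big|\mathbb E(\xi\cdot\delta)^2-\Gamma_\xi\big|=\Big|\sum_{j\sim k}\xi_j\xi_k\mathbb E[\delta_j\delta_k]\Big|\le D\,\mathbb EQ\le CD^2\epsilon^2.$$
This proves the bias bound.

Integration by parts gives $\mathbb E[\partial_j\hat s_k]=-\mathbb E[s_j\hat s_k]$. Substituting this into $\mathbb E\hat\Gamma_\xi$ and symmetrizing in $(j,k)$ proves the second claim. $\square$

### A.10 Proof of Theorem 2

As in §A.8, we may assume $r^2/d\le1/40$. Given $X=x$, the latent densities of $T$ are translates of those of $R$, so Equations 9 and 17 apply.

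Let $s^h$ now denote the score of $R$ given $H=h$, and put $\delta^0=s^H(R)-\mathbb E[s^H(R)\mid R]$. The nudge is independent of $(H,R)$ given $X$. The score difference in Equation 17 is therefore
$$\delta=\delta^0-\mathbb E[\delta^0\mid R,X,\xi].$$
Since $\bar\eta$ is a function of $(R,X,\xi)$, the triangle inequality and Jensen's inequality give
$$|V(\pi)-V^0(\pi)|\le\mathbb E\big[\bar\eta\,|\xi\cdot\delta^0|\big].$$
Write $\xi\cdot\delta^0=rd^{-1/2}|\delta^0|\,Z$, with $Z=0$ when $\delta^0=0$. By Hölder's inequality,
$$|V(\pi)-V^0(\pi)|\le rd^{-1/2}\,\|\bar\eta\|_4\;\big\||\delta^0|\big\|_4\;\|Z\|_2.$$

Equations 9 and 16 give $\|\bar\eta\|_4^4\le\mathbb Ee^{10|\xi|^2}\le e^{20r^2}$. Lemma 1, applied to $(H,R)$ and the vector $(1,\dots,1)$, gives $\||\delta^0|\|_4\le C\sqrt D\,(Ld)^{1/4}$.

For the last factor we use information-theoretic decoupling, as in Russo and Zou (2016). Under the product of the laws of $\xi$ and $(H,R)$, the variable $Z$ is conditionally either standard normal or zero. Thus $e^{Z^2/4}$ has mean at most $\sqrt2$ under that product law. The Donsker–Varadhan inequality gives
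$$\tfrac14\mathbb EZ^2\le I(\xi;H,R)+\log\sqrt2.$$
Assumption 3 makes $R$ independent of $\xi$ given $H$. Hence $I(\xi;H,R)=I(\xi;H)\le I(U;H)$, by data processing.

Multiplying the three bounds proves the inequality. The statement about regret follows because the bound is uniform over feasible policies. $\square$

### A.11 Proof of Theorem 3

**A test for biased signs.** Let $\sigma_1,\dots,\sigma_d$ be independent signs with means $b_j$, where $0<|b|\le1/2$. Let $v=b/|b|$. We claim that
$$\mathbb E\sin(v\cdot\sigma)\ge|b|/4.\tag{18}$$
The left side is the imaginary part of $\prod_j(\cos v_j+\mathrm ib_j\sin v_j)$. The modulus of this product is at least $\prod_j(1-v_j^2/2)\ge1/2$. Its argument is $\sum_j\arctan(b_j\tan v_j)$.

We have $0\le b_jv_j\le b_j\tan v_j\le b_jv_j\tan1\le1$. The argument therefore lies between $\pi|b|/4$ and $|b|\tan1\le\pi/2$. Its sine is at least $|b|/2$, which proves the claim.

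**An invisible confounder.** Choose $\gamma$ feasible in Equation 1, and frequencies $\omega_j$ with $\gamma_j\omega_j^2\le1/2$. Let $H$ be uniform on $[0,2\pi)^d$, let $\varphi$ be the $\mathcal N(0,2)$ density, and set
$$f_h(t)=\prod_j\varphi(t_j)\Big(1+\frac{\gamma_j}2\cos(\omega_jt_j-h_j)\Big).$$
The observed propensity is $\mathcal N(0,2I)$.

For $0\le a\le1/2$, the second derivative of $u\mapsto\log(1+a\cos u)$ has absolute value at most $a/(1-a)\le2a$. The Hessian of $\log f_h$ is thus diagonal, with entries bounded in absolute value by $1/2+\gamma_j\omega_j^2\le1$. Also,
$$\mathbb E[f_H(T)/f(T)]=\prod_j(1+\gamma_j^2/8)\le e^L.$$
The model is therefore admissible with $D=1$.

The angles $\omega_jT_j-H_j$ modulo $2\pi$ are mutually independent and independent of $T$. They have densities $(1+\frac{\gamma_j}2\cos u)/(2\pi)$. Define $\sigma_j(t,h)=\operatorname{sign}\sin(\omega_jt_j-h_j)$. The variables $\sigma_j(T,H)$ are then independent fair signs, independent of $T$. After a fixed nudge, the variables $\sigma_j(T+\xi,H)$ are independent signs with means
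$$b_j=\frac{\gamma_j}\pi\sin(\omega_j\xi_j).\tag{19}$$

**Part (i).** Let $m=\max\{1,\epsilon\}$ and $\xi'=\xi/m$, so that $\epsilon'\triangleq|\xi'|_{(L)}=\min\{1,\epsilon\}$. Let $\gamma^*$ attain the maximum in Equation 1, and put $\gamma_j=(\gamma_j^*+\xi_j'^2)/2$. This choice is feasible because $|\xi'|_4\le1$ and the feasible set is convex. It satisfies
$$\epsilon'^2/2\le\sum_j\gamma_j\xi_j'^2\le\epsilon'^2.$$
Take $\omega_j=1/(m\sqrt{2\gamma_j})$, or $\omega_j=0$ when $\gamma_j=0$. Then $\gamma_j\omega_j^2\le1/2$ and $|\omega_j\xi_j|\le1$. By Equation 19,
$$\frac{\sin1}{\pi\sqrt2}\sqrt{\gamma_j}\,|\xi_j'|\le|b_j|\le\frac1{\pi\sqrt2}\sqrt{\gamma_j}\,|\xi'_j|.$$
Consequently $\epsilon'/8\le|b|\le1/2$.

Let $Y(t)$ be Bernoulli with mean $\frac12+\frac12\sin(v\cdot\sigma(t,H))$, where $v=b/|b|$. The observed $Y$ is a fair coin independent of $T$. By Equation 18, the true effect is at least $|b|/8\ge\epsilon'/64$. Hence $\theta^+_{\mathcal M}\ge\epsilon'/64$.

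The model $\mathcal M'$ with a constant confounder is also admissible and reproduces $f$. Its interval is $\{0\}$.

**Part (ii).** Take every $\gamma_j$ equal to $\gamma=\sqrt{L/d}$, and every $\omega_j$ equal to $\omega=(2\gamma)^{-1/2}$. Let $U=X\sim p$ be independent of $(H,T)$. In the two systems, let $Y(t)$ be Bernoulli with mean
$$\frac12\pm\frac12\sin\Big(d^{-1/2}\sum_j\operatorname{sign}(X_j)\,\sigma_j(t,H)\Big).$$
In both systems, $Y$ is a fair coin independent of $(T,X)$. Their policy effects satisfy $V_+(\pi)=-V_-(\pi)$ for every $\pi$.

Under the feasible policy $\xi=X$, the summands are independent signs with common mean $b_0=\frac\gamma\pi\mathbb E\sin(\omega|X_1|)$. Put $a=\omega r/\sqrt d\le1$. The inequalities $u-u^3/6\le\sin u\le u$ for $u\ge0$ give $a/2\le\mathbb E\sin(\omega|X_1|)\le a$. Hence
$$r\sqrt\gamma/9\le\sqrt d\,b_0\le1/2.$$
By Equation 18, this policy has $V_+\ge r\sqrt\gamma/72$. By symmetry, the feasible policy $\xi=-X$ has $V_-\ge r\sqrt\gamma/72$.

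The two regrets of any feasible policy therefore sum to at least $2r(L/d)^{1/4}/72$. A learner's output has the same distribution in both systems, so its expected regret is at least $r(L/d)^{1/4}/72$ in one of them. $\square$
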